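# A short proof of the asymptotic theory for profile least squares in partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the local linear profile least-squares estimator in a partially linear single-index model is root-$n$ consistent, asymptotically normal and semiparametrically efficient. This is the main theorem of Liang, Liu, Li and Tsai (2010), with its singular information matrix corrected and its tacit conditions made explicit. An exact identity for the criterion and entrywise bounds on the smoother matrix give a single expansion, valid on the whole parameter space. Consistency, the rate and the limit law all follow from it, as does the oracle property of the SCAD estimator. For index densities bounded away from zero and infinity, the bandwidth need only satisfy $nh^3/\log n\to\infty$ and $nh^8\to0$.

## 1. Introduction

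The partially linear single-index model of Carroll et al. (1997) specifies $E(Y|Z,X)=\eta(Z^T\alpha)+X^T\beta$ with an unknown link $\eta$. It contains both the single-index model [Ichimura (1993)] and the partially linear model [Speckman (1988)]. Liang, Liu, Li and Tsai (2010), hereafter LLLT, replaced $\eta$ by a local linear fit and minimized the resulting sum of squares. Their Theorem 1, on which their selection and testing results rest, states that the minimizer is consistent, asymptotically normal and efficient.

The available proofs have several layers. LLLT leave root-$n$ consistency to the arguments of Ichimura (1993). They then obtain normality from a general result of Newey (1994), using uniform rates for four kernel estimators in the manner of Mack and Silverman (1982). Ichimura and Lee (2010) developed another general theory. Closer to our approach are the direct expansions of single-index criteria by Härdle, Hall and Ichimura (1993), Delecroix, Hristache and Patilea (2006) and Hristache, Li and Patilea (2016). These concern a trimmed criterion near the true value, so consistency needs a separate argument. The last of them covers $n^{-1/4}\ll h\ll n^{-1/8}$.

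We write the criterion exactly as a quadratic whose coefficients depend on $\alpha$. Differentiating the smoother matrix costs at most a factor $1/h$, and this crude bound controls the variation of the coefficients over the whole parameter space. Finer calculations are needed only at the true value, where they reduce to moments of sums and quadratic forms. We never show that a derivative of a kernel estimator converges, and we use no $U$-process theory and no general theorem on semiparametric estimators.

Several ingredients are borrowed. The smoother-matrix calculation at the true value follows Speckman (1988), the bound on column sums is of the kind used by Stone (1977), and the passage from a quadratic expansion to its minimizer is standard [e.g., Sherman (1994)]. Our maximal inequality is Nemirovski's [see Dümbgen et al. (2010)], applied twice. Step III splits the covariate in a score into its conditional mean and a centered remainder. Xu et al. (2026, Section 4.1) use the same split for a different single-index criterion under Gaussian design.

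Section 2 states the results and compares their conditions with those of LLLT, whose printed statement requires correction. Section 3 discusses their scope. The proofs are in the Appendix.

## 2. Profile least-squares estimation

We observe $n$ independent copies $(Y_i,Z_i,X_i)$ of $(Y,Z,X)$, where $Z\in\mathbb R^p$, $X\in\mathbb R^q$ and

$$Y=\eta(Z^T\alpha_0)+X^T\beta_0+\varepsilon. \tag{2.1}$$

The error is independent of $(Z,X)$, with mean zero and variance $\sigma^2>0$. The parameter $\zeta=(\alpha^T,\beta^T)^T$ ranges over $\mathcal A\times\mathbb R^q$. Here $\mathcal A$ is the hemisphere $\{\|\alpha\|=1,\ \alpha_1>0\}$, or any subset of it that contains a spherical cap centered at $\alpha_0$.

### 2.1. Unpenalized estimator

Write $\Lambda=Z^T\alpha$, $\Lambda_i=Z_i^T\alpha$ and $\Lambda_0=Z^T\alpha_0$. Given a kernel $K$ and a bandwidth $h$, let $\hat\eta(u,\zeta)$ be the intercept $a_0$ of the minimizer of

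$$\sum_{j=1}^n\{Y_j-X_j^T\beta-a_0-a_1(\Lambda_j-u)\}^2K\{(\Lambda_j-u)/h\}. \tag{2.2}$$

The profile least-squares estimator $\hat\zeta$ minimizes, exactly or up to $o_p(1)$, the criterion

$$Q(\zeta)=\sum_{i=1}^n\{Y_i-X_i^T\beta-\hat\eta(\Lambda_i,\zeta)\}^2. \tag{2.3}$$

With $v^{\otimes2}=vv^T$, define

$$W=\begin{pmatrix}\eta'(\Lambda_0)Z\\ X\end{pmatrix},\qquad m(u)=E(W|\Lambda_0=u),\qquad \widetilde W=W-m(\Lambda_0),\qquad D=E\widetilde W^{\otimes2}.$$

Put $\phi(t)=(1,t)^T$ and $\pi(u,\alpha)=P(|\Lambda-u|\le2h)$. The pair $(u,\alpha)$ always ranges over $\alpha\in\mathcal A$ and $u$ in the support of $\Lambda$, and $\pi_n$ is the infimum of $\pi(u,\alpha)$. The case to keep in mind is $\pi_n\asymp h$. We use the following conditions, in which $c>0$ is a constant.

(i) $Z$ is bounded, $E\|X\|^2<\infty$ and $E|\varepsilon|^3<\infty$.

(ii) On $\mathbb R$, the link $\eta$ has three bounded continuous derivatives, and $E(Z|\Lambda_0=u)$ and $E(X|\Lambda_0=u)$ have versions with two.

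(iii) $K$ is positive on $(-1,1)$, vanishes elsewhere and has a Lipschitz second derivative.

(iv) $E\{K(t)\phi(t)^{\otimes2}\}\succeq c\,\pi(u,\alpha)I$ for all $(u,\alpha)$ and all large $n$, where $t=(\Lambda-u)/h$.

(v) $nh^8\to0$ and $n\pi_n\min(h^2,\pi_n)/\log n\to\infty$.

(vi) $E\operatorname{var}(Y-X^T\beta|\Lambda)\ge\sigma^2+c\|\zeta-\zeta_0\|^2$ for all $\zeta$.

**Theorem 1.** *Under (i)–(vi), $D$ has rank $p+q-1$, $\hat\zeta$ is consistent, and*

$$\sqrt n(\hat\zeta-\zeta_0)=D^+\frac1{\sqrt n}\sum_{i=1}^n\widetilde W_i\varepsilon_i+o_p(1)\ \to\ N(0,\sigma^2D^+) \tag{2.4}$$

*in distribution, where $D^+$ is the Moore–Penrose inverse. Moreover, $\hat\zeta$ is semiparametrically efficient in the model $E(Y|Z,X)=\eta(Z^T\alpha)+X^T\beta$. If $\varepsilon$ is normal, it is also efficient in the smaller model with independent errors.*

**Remark 1.** LLLT write $D^{-1}$ and assume that the upper left block of $D$ is positive definite. That assumption never holds, because $\alpha_0^T\{Z-E(Z|\Lambda_0)\}=0$. The inverse must be taken on the tangent space of the parameter set, which gives $D^+$.

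Their efficiency calculation uses the tangent space of the conditional-mean model, as does ours; see also Ma and Zhu (2013). If independence is imposed and the errors are not normal, the bound is smaller and least squares does not attain it [see Xu et al. (2026) for the single-index case].

**Remark 2.** Suppose that each $\Lambda$ has a density supported on an interval, where it is bounded away from zero and infinity uniformly in $\alpha$. Then (iv) holds and $\pi_n\asymp h$, so (v) reads $nh^8\to0$ and $nh^3/\log n\to\infty$. This contains the whole range stated by LLLT, who require $nh^{3+3/(m_1-1)}/\log n\to\infty$ when $E|Y|^{m_1}<\infty$, $m_1\ge3$. We need no smoothness of the index density, and we also allow it to vanish at its endpoints. Section A.4 verifies these claims.

**Remark 3.** Three of our requirements are absent from the list in LLLT, although their proof depends on conditions of each kind.

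- *A bounded design with well-filled windows.* Their equation (A.3) asserts that $\hat\eta'-\eta'=o_p(n^{-1/4})$ uniformly. A linear slope estimator that uses $N$ points within distance $h$ of $u$, and is exact for straight lines, has conditional variance at least $\sigma^2/(Nh^2)$. Their rate therefore calls for $\sqrt n\,\pi_nh^2\to\infty$. This is much more than (v) asks, and it excludes $h\asymp n^{-1/5}$.
- *Smooth conditional means.* The same equation asserts this rate for the local linear estimators of $E(Z|\Lambda_0)$ and $E(X|\Lambda_0)$. Condition (ii) is the usual way to make their biases small enough. Wang et al. (2010) state comparable design and smoothness conditions.
- *Identifiability.* If $X=\eta(\Lambda_0)-Z^T\alpha^*$, then $(\alpha^*,\beta_0+1)$ and the identity link generate the same data as (2.1), so an assumption is unavoidable. Section A.4 shows that, for regular index densities, (vi) follows from identifiability and the corrected rank conditions of LLLT.

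### 2.2. Penalized estimator

The SCAD penalty $p_\lambda(t)$ of Fan and Li (2001) is nonnegative, equals $\lambda t$ on $[0,\lambda]$ and is constant on $[3.7\lambda,\infty)$. Let $\hat\zeta_\lambda$ be a global minimizer of $Q(\zeta)/2+n\sum_jp_{\lambda_j}(|\zeta_j|)$. Call a coordinate active if it is nonzero in $\zeta_0$, and let $D_1$ be the active submatrix of $D$. The proof of Theorem 1 also gives the oracle property, which is Theorem 2 of LLLT with the same correction.

**Theorem 2.** *Assume (i)–(vi), and let $\lambda_j\to0$ and $\sqrt n\lambda_j\to\infty$ for every $j$. With probability tending to one, the inactive coordinates of $\hat\zeta_\lambda$ are zero. The active part of $\sqrt n(\hat\zeta_\lambda-\zeta_0)$ converges in distribution to $N(0,\sigma^2D_1^+)$.*

## 3. Discussion

When $\pi_n\asymp h$, each bandwidth restriction has a simple role. The condition $nh^3/\log n\to\infty$ pays for two crude differentiations of a quadratic form of size $h^{-1}\log n$. The condition $nh^8\to0$ removes products of two smoothing biases.

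We make no claim for designs whose windows are too sparse for (v). The argument of LLLT does not cover them either, and some restriction is needed for their formula to be defined. For Gaussian $Z$, the largest index is alone in its window with probability tending to one, and the local linear formula there is $0/0$. An equally short treatment of trimmed estimators for such designs would be of interest.

## Appendix: Proofs of theorems

The positive constants $c$ and $C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, and $\partial^k$ for any partial derivative of order $k$ in $\alpha\in\mathbb R^p$. Bold letters denote arrays with one row per observation.

### A.1. A maximal inequality

Fix $L>0$ and a bounded set $\Theta\subset\mathbb R^d$. For a function $g$ on $\Theta$, let $|g|_L=\sup|g|+n^{-L}\operatorname{Lip}(g)$.

**Lemma 1.** *For independent random functions $g_i$ and nonrandom functions $a_{ij}$ on $\Theta$,*

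$$\text{(a)}\quad E\sup_\Theta\Big|\sum_i(g_i-Eg_i)\Big|^2\le C\log n\sum_iE|g_i|_L^2,$$

$$\text{(b)}\quad E\sup_\Theta\Big|\sum_{i,j}a_{ij}\varepsilon_i\varepsilon_j\Big|\le Cn\log n\,\max_{i,j}|a_{ij}|_L .$$

*Proof.* Replace $\Theta$ by an $n^{-L-1}$-net with at most $n^C$ points. Moving to the nearest net point changes any function $g$ by at most $|g|_L/n$, which both bounds absorb.

On the net, the $\ell_r$ norm with $r=2+\log n$ is within a constant factor of the maximum norm. Taylor's formula and Hölder's inequality give

$$\|x+y\|_r^2\le\|x\|_r^2+y^T\nabla\|x\|_r^2+(r-1)\|y\|_r^2$$

[Dümbgen et al. (2010), Lemma 2.1]. For martingale differences $d_i$, the linear terms have mean zero, so

$$E\max\Big|\sum_id_i\Big|^2\le C\log n\sum_iE\max|d_i|^2. \tag{A.1}$$

This proves (a). For (b), assume $|a_{ij}|\le1$. The diagonal is at most $\sum_i\varepsilon_i^2$. The rest is the sum of the martingale differences $d_i=\varepsilon_i\sum_{j<i}(a_{ij}+a_{ji})\varepsilon_j$. Applying (A.1) to the inner sum gives $E\max|d_i|^2\le Cn\log n$, and a second application finishes the proof. ∎

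The functions used below are sums and products of Lipschitz functions and of inverses of matrices that are bounded below. Also, $1/h\le n$ and $1/\pi_n\le n$ for large $n$. Their Lipschitz constants are therefore at most a fixed power of $n$, up to factors linear in the $\|X_i\|$. We take $L$ large, so that only supremum norms need to be tracked.

### A.2. Proof of Theorem 1

Step I bounds the smoother. Steps II–IV study the coefficients of an exact decomposition of $Q$. Step V derives (2.4), and Step VI proves efficiency.

**Step I: The smoother matrix.** With $t_j=(\Lambda_j-u)/h$, put

$$M(u,\alpha)=\sum_jK(t_j)\phi(t_j)^{\otimes2},\qquad N(u,\alpha)=\#\{j:|t_j|\le1\}\le\sum_j(2-|t_j|)_+ .$$

By Lemma 1(a) and (v), both sums are uniformly within $O_p(\sqrt{n\log n})=o_p(n\pi_n)$ of their means. By (iv), with probability tending to one, $M\succeq cn\pi(u,\alpha)I$ and $N\le3n\pi(u,\alpha)$ for all $(u,\alpha)$. Let $M_i$ and $N_i$ be the values at $u=\Lambda_i$. Since $\|M\|\le CN$, we may work on the event that

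$$M_i\succeq cN_iI\quad\text{and}\quad N_i\ge cn\pi_n\qquad\text{for all }i\text{ and }\alpha. \tag{A.2}$$

The fitted values in (2.3) are $S(\mathbf Y-\mathbf X\beta)$, where

$$S_{ij}=(1,0)M_i^{-1}\phi(t_{ij})K(t_{ij}),\qquad t_{ij}=(\Lambda_j-\Lambda_i)/h.$$

We compare $S$ with the moving average $J_{ij}=1\{|t_{ij}|\le1\}/N_i$, whose row sums are $1$. Its column sums are at most $2$. Indeed, the points in $[\Lambda_j-h,\Lambda_j]$ lie in one another's windows, so together they contribute at most $1$ to column $j$, and the same holds for $[\Lambda_j,\Lambda_j+h]$.

Call a matrix *flat* if its entries are $O(1/(n\pi_n))$ and its absolute row and column sums are $O(1)$. Thus $J$ is flat. Sums, products and transposes of flat matrices are flat. A flat matrix has bounded operator norm, and its rows and columns have squared length $O(1/(n\pi_n))$.

Let $R=I-S$, $A=R^TR-I=S^TS-S-S^T$ and $b=R\,\eta(\boldsymbol\Lambda)$. As $S$ reproduces straight lines,

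$$b_i=-\sum_jS_{ij}r_{ij},\qquad r_{ij}=\eta(\Lambda_j)-\eta(\Lambda_i)-\eta'(\Lambda_i)(\Lambda_j-\Lambda_i). \tag{A.3}$$

Because $\partial t_{ij}=O(1/h)$, we have $\partial^kM_i=O(N_ih^{-k})$ and hence $\partial^kM_i^{-1}=O(N_i^{-1}h^{-k})$ for $k\le2$. Also, $\partial^kr_{ij}=O(h^{2-k})$ when $|t_{ij}|\le1$. Consequently, for $k=0,1,2$ and uniformly in $\alpha$,

$$|\partial^kS_{ij}|\le Ch^{-k}J_{ij},\qquad h^k\partial^kA\text{ is flat},\qquad|\partial^kb_i|+|\partial^k(R^Tb)_i|\le Ch^{2-k}. \tag{A.4}$$

**Step II: The decomposition.** Let $\delta=\zeta-\zeta_0$. Define $W_\alpha$ as $W$, with $\eta'(\Lambda_0)$ replaced by $\int_0^1\eta'\{\Lambda_0+\tau(\Lambda-\Lambda_0)\}\,d\tau$. Then

$$Y-X^T\beta=\eta(\Lambda)+\varepsilon-W_\alpha^T\delta. \tag{A.5}$$

The residual vector in (2.3) is therefore $R\boldsymbol\varepsilon+b-R\mathbf W_\alpha\delta$, and

$$Q(\zeta)=\|\boldsymbol\varepsilon\|^2+G(\alpha)-2\delta^TV(\alpha)+\delta^TH(\alpha)\delta, \tag{A.6}$$

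where

$$G=\boldsymbol\varepsilon^TA\boldsymbol\varepsilon+2\boldsymbol\varepsilon^TR^Tb+\|b\|^2,\qquad V=(R\mathbf W_\alpha)^T(R\boldsymbol\varepsilon+b),\qquad H=(R\mathbf W_\alpha)^TR\mathbf W_\alpha .$$

For $k\le1$, the coefficient of $\varepsilon_i$ in $\partial^kV$ is row $i$ of $\partial^k(\mathbf W_\alpha+A\mathbf W_\alpha)$. By (A.4) and the Cauchy–Schwarz inequality, its length is at most $Ch^{-k}\{\|X_i\|+(n\pi_n)^{-1/2}(\sqrt n+\|\mathbf X\|)\}$. Apply Lemma 1 given the covariates, and use (A.4) and (v). Uniformly in $\alpha$,

$$\begin{aligned}
\partial^kG&=h^{-k}O_p\big(\pi_n^{-1}\log n+h^2\sqrt{n\log n}+nh^4\big)=o_p(n),&&k=0,1,2,\\
\partial^kV&=h^{-k}O_p\big(\sqrt{\pi_n^{-1}n\log n}+nh^2\big)=o_p(n),&&k=0,1,\\
\partial^kH&=h^{-k}O_p(n),&&k=0,1.
\end{aligned} \tag{A.7}$$

The last line uses only operator norms.

**Step III: The coefficients at $\alpha_0$.** Let $U_n=n^{-1/2}\sum_i\widetilde W_i\varepsilon_i$. We show that

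$$H(\alpha_0)=nD+o_p(n),\qquad V(\alpha_0)=\sqrt n\,U_n+o_p(\sqrt n),\qquad\partial G(\alpha_0)=o_p(\sqrt n). \tag{A.8}$$

In this step $\alpha=\alpha_0$. We use (A.2) only at $\alpha_0$, where it is an event determined by $\boldsymbol\Lambda$.

Given $\boldsymbol\Lambda$, the arrays $S$, $A$ and $b$ are fixed, and the $\widetilde W_i$ are independent and centered. Second moments and flatness give $\|S\widetilde{\mathbf W}\|+\|A\widetilde{\mathbf W}\|=O_p(\pi_n^{-1/2})$. Write $\mathbf W=\mathbf m+\widetilde{\mathbf W}$. By (ii), the entries of $R\mathbf m$ are $O(h^2)$, as in (A.3). Thus $R\mathbf W-\widetilde{\mathbf W}=R\mathbf m-S\widetilde{\mathbf W}$ has norm $o_p(\sqrt n)$, which proves the first claim. For the second, second moments give

$$\begin{aligned}V-\sqrt n\,U_n&=\widetilde{\mathbf W}^TA\boldsymbol\varepsilon+\widetilde{\mathbf W}^TR^Tb+(R\mathbf m)^TR\boldsymbol\varepsilon+(R\mathbf m)^Tb\\&=O_p(\pi_n^{-1/2}+\sqrt nh^2+nh^4)=o_p(\sqrt n).\end{aligned}$$

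For the third claim, consider the mean of $G$ given the covariates,

$$\mu=\sigma^2\operatorname{tr}A+\|b\|^2=\sum_i\Big\{\sigma^2\Big(\sum_jS_{ij}^2-2S_{ii}\Big)+b_i^2\Big\}.$$

By (A.4),

$$\begin{aligned}\partial(G-\mu)&=\sum_{i\ne j}\partial A_{ij}\varepsilon_i\varepsilon_j+2\boldsymbol\varepsilon^T\partial(R^Tb)+\sum_i\partial A_{ii}(\varepsilon_i^2-\sigma^2)\\&=O_p\Big(\frac1{h\sqrt{\pi_n}}+\sqrt n\,h+\frac{n^{2/3}}{n\pi_nh}\Big).\end{aligned}$$

The first two orders are standard deviations. The third follows from the inequality $E|\sum\xi_i|^{3/2}\le2\sum E|\xi_i|^{3/2}$ for independent centered variables [von Bahr and Esseen (1965)]. All three are $o(\sqrt n)$ by (v), which in particular gives $\pi_nh\ge n^{-3/4}$ for large $n$.

It remains to bound $\partial\mu$, for which the crude factor $1/h$ is too large. Regard $\mu$ as a function of $\boldsymbol\Lambda\in\mathbb R^n$. Let $\partial_v$ be the derivative in the direction $v\in\mathbb R^n$, and put $\omega_i=h^{-1}\sum_jJ_{ij}|v_j-v_i|$. Since $\partial_vt_{ij}=(v_j-v_i)/h$, we have $\|\partial_vM_i\|\le CN_i\omega_i$, so

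$$|\partial_vS_{ij}|\le CJ_{ij}(\omega_i+|v_j-v_i|/h).$$

Moreover, when $|t_{ij}|\le1$,

$$\partial_vr_{ij}=\{\eta'(\Lambda_j)-\eta'(\Lambda_i)\}v_j-\eta''(\Lambda_i)(\Lambda_j-\Lambda_i)v_i=O(h|v_j-v_i|+h^2|v_i|).$$

Hence $|\partial_vb_i|\le Ch^2(\omega_i+|v_i|)$, and

$$|\partial_v\mu|\le C\rho_n\sum_i(\omega_i+|v_i|),\qquad\rho_n=\frac1{n\pi_n}+h^4. \tag{A.9}$$

By (v), $\rho_n=o(n^{-1/2})$ and $\rho_n=o(h)$.

The derivative of $\mu$ in $\alpha_l$ is $\partial_v\mu$ with $v_i=Z_{il}$. Split $v=\bar v+\tilde v$, where $\bar v_i=E(Z_{il}|\Lambda_i)$. For $\bar v$, condition (ii) gives $\omega_i\le C$, so $\partial_{\bar v}\mu=O(n\rho_n)=o(\sqrt n)$.

For a coordinate vector, the row and column sums of $J$ give $\sum_i\omega_i\le3/h$. Thus $\partial\mu/\partial\Lambda_k=O(\rho_n/h)=o(1)$ uniformly in $k$. Given $\boldsymbol\Lambda$, the $\tilde v_k$ are independent, centered and bounded. Therefore $\partial_{\tilde v}\mu=\sum_k\tilde v_k\,\partial\mu/\partial\Lambda_k=o_p(\sqrt n)$. This proves (A.8).

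**Step IV: A lower bound for $H$.** Let $B(u,\alpha)=\sum_jK(t_j)\phi(t_j)W_{\alpha j}^T$, so that row $i$ of $S\mathbf W_\alpha$ is $(1,0)M^{-1}B$ at $u=\Lambda_i$. Let $\bar M$ and $\bar B$ be the means of $M$ and $B$ at fixed $(u,\alpha)$, and set $\bar m(u,\alpha)^T=(1,0)\bar M^{-1}\bar B$. We have

$$M^{-1}B-\bar M^{-1}\bar B=\bar M^{-1}\{(B-\bar B)-(M-\bar M)M^{-1}B\}.$$

Here $\bar M\succeq cn\pi_nI$, and both differences in braces are uniformly $o_p(n\pi_n)$ by Lemma 1(a). Row $i$ of $S\mathbf W_\alpha$ thus differs from $\bar m(\Lambda_i,\alpha)^T$ by $o_p(1)(1+\sum_jJ_{ij}\|W_{\alpha j}\|)$, uniformly in $i$ and $\alpha$. As $J$ is flat, the squares of these differences sum to $o_p(n)$. Consequently, uniformly in $\alpha$,

$$\frac{H(\alpha)}n=\frac1n\sum_i\{W_{\alpha i}-\bar m(\Lambda_i,\alpha)\}^{\otimes2}+o_p(1)=E\{W_\alpha-\bar m(\Lambda,\alpha)\}^{\otimes2}+o_p(1).$$

To justify the second equality, expand the square. The term $X_i^{\otimes2}$ is free of $\alpha$ and obeys the law of large numbers. The other terms are at most $C(1+\|X_i\|)/\pi_n$, because $\|\bar m\|\le C\pi_n^{-1/2}$ by (iv) and the Cauchy–Schwarz inequality. Lemma 1(a) bounds their centered average by $O_p(\pi_n^{-1}\sqrt{n^{-1}\log n})=o_p(1)$.

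No function of $\Lambda$ predicts $W_\alpha^T\delta$ better than its conditional mean. By (A.5) and (vi), $E\operatorname{var}(W_\alpha^T\delta|\Lambda)\ge c\|\delta\|^2$. Hence, uniformly in $\zeta$,

$$\delta^TH(\alpha)\delta\ge\{c-o_p(1)\}\,n\|\delta\|^2. \tag{A.10}$$

**Step V: The minimizer.** On a fixed cap centered at $\alpha_0$, integrate (A.7) along great circles and use (A.8). This gives

$$G(\alpha)-G(\alpha_0)=o_p(\sqrt n\|\delta\|+n\|\delta\|^2),\qquad V(\alpha)-V(\alpha_0)=o_p(n\|\delta\|).$$

Outside the cap, $\|\delta\|$ is bounded below, and the same statements follow from (A.7) with $k=0$. Put $s=\sqrt n\,\delta$. Then (A.6) becomes

$$Q(\zeta)-Q(\zeta_0)=-2s^TU_n+n^{-1}s^TH(\alpha)s+o_p(1)(1+\|s\|^2), \tag{A.11}$$

uniformly over $\mathcal A\times\mathbb R^q$. Since $U_n=O_p(1)$, (A.10) shows that $\hat s=\sqrt n(\hat\zeta-\zeta_0)=O_p(1)$. Whenever $s=O_p(1)$, (A.7), (A.8) and $\sqrt nh\to\infty$ give $H(\alpha)/n=D+o_p(1)$.

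Let $\mathcal T$ be the orthogonal complement of $(\alpha_0^T,0^T)^T$. For small $v\in\mathcal T$, let $\zeta(v)$ be $\zeta_0+v$ with its $\alpha$-part normalized, so that $\zeta(v)=\zeta_0+v+O(\|v\|^2)$. Applying (A.10) at $\zeta(v/\sqrt n)$ gives $v^TDv\ge c\|v\|^2$ on $\mathcal T$. Since $\widetilde W\in\mathcal T$, the range of $D$ is exactly $\mathcal T$.

Thus $s^*=D^+U_n$ lies in $\mathcal T$ and satisfies $Ds^*=U_n$. For $s=O_p(1)$, (A.11) now reads

$$Q(\zeta)-Q(\zeta_0)=(s-s^*)^TD(s-s^*)-s^{*T}Ds^*+o_p(1).$$

Comparing $\hat\zeta$ with $\zeta(s^*/\sqrt n)$ yields $(\hat s-s^*)^TD(\hat s-s^*)=o_p(1)$. The component of $\hat s$ orthogonal to $\mathcal T$ is $\sqrt n\,\alpha_0^T(\hat\alpha-\alpha_0)=-\sqrt n\|\hat\alpha-\alpha_0\|^2/2=o_p(1)$. Therefore $\hat s=s^*+o_p(1)$, and the central limit theorem gives (2.4).

**Step VI: Efficiency.** As usual [Newey (1990)], a submodel is a path of laws with parameters $(\zeta_\tau,\eta_\tau)$ that is differentiable in quadratic mean at $\tau=0$ and permits differentiation of

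$$E_\tau\big[\widetilde W\{Y-\eta_\tau(Z^T\alpha_\tau)-X^T\beta_\tau\}\big]=0$$

under the integral sign. If its score is $\ell$, differentiation gives

$$E(\widetilde W\varepsilon\ell)=E\big[\widetilde W\{W^T\dot\zeta+\dot\eta(\Lambda_0)\}\big]=D\dot\zeta. \tag{A.12}$$

Since $\dot\zeta\in\mathcal T$, the influence function $\psi=D^+\widetilde W\varepsilon$ satisfies $E(\psi\ell)=\dot\zeta$ along every submodel. An asymptotically linear estimator with this property is regular and efficient if every linear combination of the coordinates of $\psi$ is the score of a submodel [van der Vaart (1998), Theorem 25.20 and Lemma 25.23]. So it suffices to produce the score $v^T\widetilde W\varepsilon/\sigma^2$ for each $v\in\mathcal T$.

Let $F_0$ be the law of $\varepsilon$. For small $\theta\ne0$, let $g_\theta$ be $\varepsilon1\{|\varepsilon|\le|\theta|^{-1/2}\}$, centered and scaled so that $E(\varepsilon g_\theta)=1$, and put $dF_\theta=(1+\theta g_\theta)\,dF_0$. For other $\theta$, translate $F_0$ by $\theta$. Each $F_\theta$ has mean $\theta$. As $\theta\to0$, $\theta g_\theta\to0$ uniformly and $g_\theta\to\varepsilon/\sigma^2$ in $L^2$. The family is therefore differentiable in quadratic mean at $0$ with score $\varepsilon/\sigma^2$. Its squared remainder, divided by $\theta^2$, is bounded over all $\theta\ne0$.

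Take $\zeta_\tau=\zeta(\tau v)$ and $\eta_\tau=\eta-\tau v^Tm$. The resulting change $\Delta_\tau$ in the regression function satisfies $\Delta_\tau/\tau\to v^T\widetilde W$ and $|\Delta_\tau/\tau|\le C(1+\|X\|)$. Keep the law of $(Z,X)$ fixed, and give $Y-\eta(\Lambda_0)-X^T\beta_0$ the conditional law $F_{\Delta_\tau}$. By dominated convergence, this path is differentiable in quadratic mean with score $v^T\widetilde W\varepsilon/\sigma^2$, and (A.12) holds by direct calculation.

For normal errors, use $F_\theta=N(\theta,\sigma^2)$ instead. The errors then remain independent of the covariates along the path. ∎

### A.3. Proof of Theorem 2

The penalty at $\zeta_0$ is $o(n)$, so (A.10) and (A.11) show that $\hat\zeta_\lambda$ is consistent. With probability tending to one, its active coordinates therefore incur the same penalty as those of $\zeta_0$. Then $Q(\hat\zeta_\lambda)\le Q(\zeta_0)$, which gives $\hat\zeta_\lambda-\zeta_0=O_p(n^{-1/2})$.

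For sparsity we argue as in Fan and Li (2001). By (A.6)–(A.8), the gradient of $Q$ is uniformly $O_p(\sqrt n)$ within distance $O_p(n^{-1/2})$ of $\zeta_0$. Let $\gamma$ be the $\ell_1$ norm of the inactive part of $\hat\zeta_\lambda$. Setting that part to zero and renormalizing $\alpha$ changes $Q$ by $O_p(\sqrt n)\gamma$, and it lowers the penalty by at least $n\gamma\min_j\lambda_j$. Hence $\gamma=0$ with probability tending to one.

Among root-$n$ neighbors of $\zeta_0$ with zero inactive part, the penalty is constant. The comparison in Step V, restricted to the active coordinates, gives the stated limit. ∎

### A.4. Verification of Remarks 2 and 3

*Condition (iv).* Under the density bounds of Remark 2, the support of $\Lambda$ contains $[u,u+h]$ or $[u-h,u]$ for small $h$. The matrix in (iv) then dominates $ch\int_0^1K(\pm t)\phi(\pm t)^{\otimes2}dt$ for one choice of sign, while $\pi(u,\alpha)\asymp h$.

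For an example with vanishing index densities, let $Z$ have a density bounded away from zero and infinity on a convex body. Fix a point $z$ of the body with $z^T\alpha=u$, and let $\mathcal B$ be the part of the body where $|t|\le2$. Shrinking the body toward $z$ shows that $\pi_n\ge ch^p$.

Given a unit vector $w$, shrink $\mathcal B$ toward $z$ by the factor $1/4$. On the resulting set, $t$ covers a subinterval of $[-1/2,1/2]$ of length at least $1/2$, so $\max|w^T\phi(t)|\ge c$. Shrink again by $1/4$ toward a maximizer. This gives a set of volume $16^{-p}\operatorname{vol}(\mathcal B)$ on which $K(t)\{w^T\phi(t)\}^2\ge c$, and (iv) follows. For $p=2$, condition (v) then holds if $nh^4/\log n\to\infty$ and $nh^8\to0$.

*Condition (vi).* Suppose that the index densities $f_\alpha$ have uniformly bounded variation over the hemisphere. This is so if they are uniformly bounded and Lipschitz on their supporting intervals. With $\alpha$ ranging over the closure of $\mathcal A$, assume also that:

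(a) $E(Y|Z,X)-X^T\beta$ is a function of $\Lambda$ only when $\zeta=\zeta_0$;

(b) $E\operatorname{var}(X|\Lambda)$ is positive definite;

(c) $D$ has rank $p+q-1$.

We first show that $D(\alpha)=E\operatorname{var}(W_\alpha|\Lambda)$ is continuous. Bounded variation gives $|E\{g(Z)e^{i\xi^TZ}\}|\le C_g/(1+\|\xi\|)$ for $g=1$, and hence for every real trigonometric polynomial $g$. By Plancherel's theorem and dominated convergence, $E\{g(Z)|\Lambda=\cdot\}f_\alpha$ is continuous in $\alpha$ in $L^2$. It is also continuous in $L^1$, since the supports are bounded. Because $x^2/y$ is Lipschitz on $\{|x|\le Cy\}$, the second moment of $E\{g(Z)|\Lambda\}$ is continuous in $\alpha$. Such $g$ are dense in $L^2(Z)$, conditional expectation is a contraction, and $W_\alpha$ is $L^2$-continuous. So $D(\alpha)$ is continuous.

By (A.5), condition (vi) says that $\delta^TD(\alpha)\delta/\|\delta\|^2$ is bounded away from zero. If it were not, the ratio would tend to zero along a sequence on which $\alpha$ and $\delta/\|\delta\|$ converge, and $\|\delta\|$ tends to a positive number, to infinity or to zero. These three cases contradict (a), (b) and (c), respectively.
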